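# A direct proof of closed-loop stability for Koopman-based sum-of-squares controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the continuous-time stabilization theorem of Strässer, Berberich, Schaller, Worthmann, and Allgöwer. The theorem concerns a control-affine system whose bilinear Koopman surrogate is learned from i.i.d. data and has a proportionally bounded projection error. It states that a sum-of-squares (SOS) matrix condition yields, with high probability, exponential stability on Lyapunov sublevel sets inside the sampling region. We evaluate the matrix at a single vector. The multiplier cancels, and what remains is the worst-case derivative of the Lyapunov function plus the decay margin. No congruence transformation, Schur complement, or S-procedure is needed. The same identity gives quadratic performance from zero initial state for small disturbances. It also gives global performance if the error bound is global and the performance multiplier is constant. An example shows that the global statement fails for general state-dependent multipliers.

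## 1 Introduction

A controller designed for a learned model is certified for the true system only if the design accounts for the model error. For nonlinear systems, the Koopman operator [2] and extended dynamic mode decomposition (EDMD) [3] provide bilinear models whose error can be quantified; see [4] for an overview. Finite-data bounds were derived in [5, 6]. In [7], they were refined to bounds proportional to the state and the input, and used for a design based on linear matrix inequalities. SOS designs, which keep the bilinear term exactly, followed in discrete time [8] and in continuous time [1].

The stability proofs in this line of work transform the design inequality until a robust control lemma applies. The proof of the continuous-time theorem [1, Thm. 3] uses a congruence transformation, two Schur complements, a decomposition into quadratic forms, a quadratic relaxation of the error bound, and the generalized S-procedure. The discrete-time proof in [8] and its recent set-membership extension [10] also use the dualization lemma. Related continuous-time conditions are treated in [9] with Schur complements and Petersen's lemma [11, 12].

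In this paper, we prove [1, Thm. 3] at full strength from one identity. The theorem, the matrix condition, and the Lyapunov function are those of [1]. Maximizing a Lyapunov derivative over a norm ball is a classical idea, which also underlies Petersen's lemma. Our contribution is a test vector at which the untransformed design matrix returns this maximum. We are not aware of an earlier proof of the theorem along these lines. For completeness, we also prove the underlying error bound, using the second-moment method of [5, 6] and the structure observed in [7]. Finally, we apply the identity to the performance results of [1]. The local guarantee holds for every admissible multiplier, whereas the global one needs a restriction, for which a constant multiplier suffices.

Section 2 fixes the setting, and Section 3 introduces the surrogate model. Stability and performance are treated in Sections 4 and 5. Section 6 contains the counterexample, and Section 7 concludes. The proofs of the general results are collected in the appendix, with the main one in Appendix A.

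**Notation:** We use $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\otimes$ for the Kronecker product. A block determined by symmetry is written as $\star$. A polynomial matrix is SOS if it equals $T^\top T$ for a polynomial matrix $T$, in which case it is positive semidefinite at every point. A polynomial is strictly SOS if it is the sum of an SOS polynomial and a positive constant.

## 2 Problem setting

We study the system

$$
\dot x=f_{\mathrm c}(x,u)=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}
$$

where $f$ and $g_i$ are unknown and continuous, and $f(0)=0$. As in [1, 7], solutions are taken to be unique. Data are sampled from a compact set $\mathbb X$ containing the origin. The space $L^2(\mathbb X)$ is formed with the sampling distribution, e.g., the uniform one. The aim is a state feedback that makes the origin exponentially stable.

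## 3 Bilinear surrogate model

### 3.1 Lifting and estimation

Let $\widehat\Phi:\mathbb R^n\to\mathbb R^N$ be continuously differentiable on a neighborhood of $\mathbb X$, with

$$
\|x\|\le\|\widehat\Phi(x)\|\le L_\Phi\|x\|\qquad\text{for all }x\in\mathbb X. \tag{2}
$$

The components of $\Phi=[\,1\ \ \widehat\Phi^\top]^\top$ span a subspace $\mathbb V\subset L^2(\mathbb X)$, assumed to have dimension $N+1$. The Koopman generator maps $\widehat\Phi$ to its derivative along (1), namely

$$
h(x,u)=\nabla\widehat\Phi(x)^\top f_{\mathrm c}(x,u).
$$

For each input $\bar u_0=0,\ \bar u_1=e_1,\dots,\bar u_m=e_m$, we are given $d$ states $x^i_1,\dots,x^i_d\in\mathbb X$ and the corresponding derivatives. Set $\psi_0=\widehat\Phi$ and $\psi_i=\Phi$ for $i\ge1$. Let $\Theta_i$ be the minimizer, of least Frobenius norm, of

$$
\sum_{j=1}^d\big\|h(x_j^i,\bar u_i)-\Theta\,\psi_i(x_j^i)\big\|^2 . \tag{3}
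$$

Write $\Theta_0=A$ and $\Theta_i=[\,b_i\ \ B_i\,]$ for $i\geq 1$. With $B_0=[\,b_1\ \cdots\ b_m\,]$ and $\tilde B=[\,B_1-A\ \cdots\ B_m-A\,]$, the surrogate $F$ and its residual $r$ are defined by

$$
F(z,u)=Az+B_0u+\tilde B(u\otimes z),\qquad h(x,u)=F(\widehat\Phi(x),u)+r(x,u). \tag{4}
$$

### 3.2 Proportional error bound

Let $h_*(\cdot,u)$ be the componentwise $L^2(\mathbb X)$-orthogonal projection of $h(\cdot,u)$ onto $\mathbb V$. The following is the continuous-time case of [1, Prop. 1]; see also [7, Prop. 5].

**Proposition 1.** *Suppose that, for each $\bar u_i$, the sampled states are i.i.d., and that*

$$
\|h(x,u)-h_*(x,u)\|\le\tilde c_x\|\widehat\Phi(x)\|+\tilde c_u\|u\|\qquad\text{on }\mathbb X\times\mathbb R^m. \tag{5}
$$

*For every $\delta\in(0,1)$ and every $d$, there are constants $\bar c_x,\bar c_u>0$, of order $\mathcal O(1/\sqrt{\delta d})$ as $\delta d\to\infty$, such that, with probability at least $1-\delta$,*

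$$
\|r(x,u)\|\le c_x\|\widehat\Phi(x)\|+c_u\|u\|\qquad\text{on }\mathbb X\times\mathbb R^m, \tag{6}
$$

*where $c_x=\tilde c_x+\bar c_x$ and $c_u=\tilde c_u+\bar c_u$.*

*Proof.* See Appendix C. ∎

The data enter the remaining arguments only through (6). Any other positive constants for which (6) holds with the same probability may be used instead.

## 4 Stability guarantees

In this section, we state the main result and describe the identity behind it.

**Definition 2.** A feedback *exponentially stabilizes* the origin of (1) in a set $\mathcal X$ if there are $a,b>0$ such that every closed-loop solution starting in $\mathcal X$ exists for all $t\ge0$ and satisfies $\|x(t)\|\le a e^{-bt}\|x(0)\|$.

The design variables are a symmetric $N\times N$ matrix $P\succ0$, a polynomial $m\times N$ matrix $L(z)$, a polynomial $\tau(z)$, and a number $\rho>0$. With $M(z)=AP+B_0L(z)+\tilde B(L(z)\otimes z)$, the design matrix of [1] is

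$$
Q(z)=\begin{bmatrix}
-M(z)-M(z)^\top-(\rho+\tau(z))I_N & -P & -L(z)^\top\\[2pt]
-P & \frac{\tau(z)}{2c_x^2}I_N & 0\\[2pt]
-L(z) & 0 & \frac{\tau(z)}{2c_u^2}I_m
\end{bmatrix}. \tag{7}
$$

The associated feedback, Lyapunov function, and sublevel sets are

$$
\mu(x)=L(\widehat\Phi(x))P^{-1}\widehat\Phi(x),\qquad
V(x)=\widehat\Phi(x)^\top P^{-1}\widehat\Phi(x),\qquad
\Omega(c)=\{x\in\mathbb R^n\mid V(x)\le c\}.
$$

**Theorem 3.** *Under the assumptions of Proposition 1, the following holds with probability at least $1-\delta$. If $Q(z)\succeq0$ for all $z\in\widehat\Phi(\mathbb X)$, in particular if $Q$ is SOS, then $\mu$ exponentially stabilizes the origin of (1) in every sublevel set $\Omega(c)\subseteq\mathbb X$. Each such set is positively invariant, and solutions starting in it satisfy*

$$
\|x(t)\|\le L_\Phi\sqrt{\|P\|\,\|P^{-1}\|}\;e^{-\rho t/(2\|P\|)}\,\|x(0)\|. \tag{8}
$$

*Proof.* See Appendix A. ∎

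Theorem 3 contains [1, Thm. 3]. That result assumes that $Q$ is SOS and $\tau$ is strictly SOS, with prescribed degrees, and it takes $c=c^*$, the largest level with $\Omega(c)\subseteq\mathbb X$.

The proof rests on the following observation. For $v=P^{-1}z$ and $u=L(z)v$, the off-diagonal blocks of (7) map $v$ to $-z$ and $-u$. We therefore test $Q$ with $v$, followed by vectors in the directions of $z$ and $u$. If their lengths are $c_x\|v\|$ and $c_u\|v\|$, each lower diagonal block contributes $\tau\|v\|^2/2$. This cancels the term $-\tau\|v\|^2$ of the first block, and the cross terms reproduce the right-hand side of (6). Hence, we never divide by $\tau$ or square the error bound.

**Remark 4.** The same choice gives the Lyapunov decrease behind the discrete-time design [8, Thm. 2], [1, Thm. 4]. There, $z_+=F(z,u)+r$ with $\|r\|\le c_x\|z\|+c_u\|u\|$, and the design condition implies

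$$
\begin{bmatrix}
u_{\mathrm d}P-\tau I&0&0&u_{\mathrm d}AP+B_0L_{\mathrm n}+\tilde B(L_{\mathrm n}\otimes z)\\
\star&\frac{\tau}{2c_x^2}I&0&u_{\mathrm d}P\\
\star&\star&\frac{\tau}{2c_u^2}I&L_{\mathrm n}\\
\star&\star&\star&u_{\mathrm d}(P-\rho I)
\end{bmatrix}\succeq0,
$$

where $u_{\mathrm d}(z)>0$ and $u=L_{\mathrm n}v/u_{\mathrm d}$. Put $v_+=P^{-1}z_+$, and let $\omega_z,\omega_u$ be unit vectors in the directions of $z,u$. Testing with $(v_+,\,c_x\|v_+\|\omega_z,\,c_u\|v_+\|\omega_u,\,-v)$ and dividing by $u_{\mathrm d}$ gives

$$
0\le v_+^\top z_+-2\big[v_+^\top F+\|v_+\|(c_x\|z\|+c_u\|u\|)\big]+v^\top z-\rho\|v\|^2 .
$$

The bracket is at least $v_+^\top z_+$, so $z_+^\top P^{-1}z_+\le z^\top P^{-1}z-\rho\|v\|^2$. We do not revisit the behavior between sampling instants.

## 5 Performance guarantees

We now add a disturbance $w$ and an output $y$:

$$
\dot x=f_{\mathrm c}(x,u)+B_ww,\qquad
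y=C\widehat\Phi(x)+Du+\tilde D(u\otimes\widehat\Phi(x))+D_ww. \tag{9}
$$

As in [1, Sec. 5], $\widehat\Phi$ is polynomial here, and its first $n$ components are $x$. Thus, $\nabla\widehat\Phi(x)^\top B_w=W(\widehat\Phi(x))$ for a polynomial matrix $W$. The supply rate is

$$
s(w,y)=w^\top Q_ww+2w^\top S_wy+y^\top R_wy,\qquad Q_w\prec0,\ R_w\succ0.
$$

**Definition 5.** The closed loop has *quadratic performance* for a class of disturbances if there is $\varepsilon>0$ such that, for every $w$ in the class, the solution with $x(0)=0$ exists for all $t\geq0$ and satisfies $\int_0^T s(w,y)\,\mathrm dt\le-\varepsilon\int_0^T\|w\|^2\,\mathrm dt$ for all $T\ge0$.

The zero initial state is also used in [1, App. B]. Since $R_w\succ0$, we have $s\ge-k\|w\|^2$ for some $k>0$. For $w\in\mathcal L_2$, one may therefore let $T\to\infty$, which gives the inequality in [1, Def. 6].

Let $\lambda(z)$ be a positive polynomial and $\eta>0$. Put

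$$
Y=CP+DL+\tilde D(L\otimes z),\qquad H_w=Q_w+S_wD_w+D_w^\top S_w^\top,\qquad \iota=[\,I_N\ \ 0\ \ 0\,]^\top .
$$

The performance condition of [1] requires the matrix

$$
Q_{\mathrm p}(z)=\begin{bmatrix}
Q & -\iota(\lambda W+Y^\top S_w^\top) & -\iota Y^\top\\
\star & -\lambda H_w-\eta I & -\lambda D_w^\top\\
\star&\star&\lambda R_w^{-1}
\end{bmatrix} \tag{10}
$$

to be SOS.

**Theorem 6.** *Suppose that $Q_{\mathrm p}(z)\succeq0$ for all $z$, and apply $u=\mu(x)$ to (9).*

*(a) Let (6) hold and let $\Omega(c)\subseteq\mathbb X$ with $c>0$. For $w=0$, the estimate (8) holds on $\Omega(c)$. Moreover, there is $\nu>0$ such that, for disturbances with $\|w(t)\|^2\le\nu$, the set $\Omega(c)$ is positively invariant and the closed loop has quadratic performance.*

*(b) Let (6) hold on $\mathbb R^n\times\mathbb R^m$. For $w=0$, every solution satisfies (8) with $L_\Phi\|x(0)\|$ replaced by $\|\widehat\Phi(x(0))\|$. If, in addition, $\lambda$ is constant, the closed loop has quadratic performance for all $w\in\mathcal L_2$.*

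*Proof.* See Appendix B. ∎

Together with Proposition 1, part (a) gives the local guarantee of [1, Cor. 9]. Part (b) corresponds to [1, Thm. 7], and it gives global exponential stability whenever (2) holds globally. However, [1, Thm. 7] allows any strictly SOS $\lambda$. Its proof integrates an inequality that bounds $\dot V+s/\lambda$. Since $s$ changes sign, the weight $1/\lambda$ cannot in general be removed from the integral.

## 6 An example with a state-dependent multiplier

In this section, we show that the restriction on $\lambda$ in Theorem 6(b) cannot simply be dropped. Consider the planar system

$$
\dot x=Jx+u+w,\qquad y=u,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
$$

with $\widehat\Phi(x)=x$ and $s=\|y\|^2-\gamma^2\|w\|^2$. The surrogate $A=J$, $B_0=I$, $\tilde B=0$ is exact, so (6) holds globally for all $c_x,c_u>0$.

**Proposition 7.** *There are $\gamma>1$ and $c_x,c_u>0$ for which $Q_{\mathrm p}$ can be made SOS, with $\tau,\lambda$ strictly SOS and $\tau,\lambda,L$ of degree two, although $\int_0^\infty s\,\mathrm dt>0$ for $x(0)=0$ and some $w\in\mathcal L_2$.*

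*Proof.* Take $\lambda=1+z_1^2$, $P=I$, $L=-\lambda I$, $\tau=\kappa\lambda$, and $\rho=\eta=c_x=c_u=\kappa>0$. Then $Q_{\mathrm p}=T(\lambda)\otimes I_2$, where

$$
T(\lambda)=\begin{bmatrix}
(2-\kappa)\lambda-\kappa&-1&\lambda&-\lambda&\lambda\\
-1&\frac{\lambda}{2\kappa}&0&0&0\\
\lambda&0&\frac{\lambda}{2\kappa}&0&0\\
-\lambda&0&0&\gamma^2\lambda-\kappa&0\\
\lambda&0&0&0&\lambda
\end{bmatrix}=T(1)+z_1^2\,T'
$$

and $T'=\mathrm dT/\mathrm d\lambda$ is constant. For $\kappa<\gamma^2$, completing squares shows that $T(1)$ and $T'$ are positive semidefinite if, respectively,

$$
2-2\kappa\ge4\kappa+\frac1{\gamma^2-\kappa}+1,\qquad 2-\kappa\ge2\kappa+\frac1{\gamma^2}+1 .
$$

Hence, for every $\gamma>1$, the matrix $Q_{\mathrm p}$ is SOS once $\kappa$ is small. The feedback $u=-\lambda x$ does not depend on $\gamma$ or $\kappa$.

Any $C^1$ curve $x$ is a closed-loop solution for the disturbance $w=e+\lambda x$, where $e=\dot x-Jx$. Choose $x(t)=(\cos t,\ \sin t-\frac14\cos t)$. Then

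$$
e=\tfrac14(-\cos t,\ \sin t),\qquad x^\top e=-\tfrac14\cos2t-\tfrac1{32}\sin2t,\qquad \lambda=\tfrac32+\tfrac12\cos2t .
$$

The mean of $\|w\|^2-\|y\|^2=\|e\|^2+2\lambda x^\top e$ over a period is $\frac1{16}-\frac18<0$. We can thus fix $\gamma>1$ such that $s$ has positive mean.

Now multiply the curve by a smooth cutoff that rises from $0$ to $1$ during the first period, equals $1$ for $\ell$ periods, and returns to $0$ during one further period. Use the same two ramps for every $\ell$. The resulting curve starts at the origin, and its disturbance is continuous with compact support. The ramps contribute a fixed amount to $\int_0^\infty s\,\mathrm dt$, and each of the $\ell$ periods contributes the same positive amount. For large $\ell$, the integral is positive. ∎

Thus, the performance claim of [1, Thm. 7] does not hold as stated. The stability theorem [1, Thm. 3] is not affected.

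## 7 Conclusion

We proved the continuous-time SOS stabilization theorem of [1] by evaluating its design matrix at one vector. Extending that vector by two blocks gave local quadratic performance for any admissible multiplier. Under a global error bound, it gave global performance for constant multipliers. Determining which nonconstant multipliers still certify global performance is a natural question for future work.

## A Proof of Theorem 3

We work on the event (6), which has probability at least $1-\delta$. Fix $x\in\mathbb X$ and put

$$
z=\widehat\Phi(x),\qquad v=P^{-1}z,\qquad u=\mu(x)=L(z)v .
$$

Since $(L(z)\otimes z)v=u\otimes z$, we have $M(z)v=F(z,u)$. Choose unit vectors $\omega_z,\omega_u$ with $\omega_z^\top z=\|z\|$ and $\omega_u^\top u=\|u\|$; any unit vector will do for a zero vector. For

$$
\xi=\big(v,\ \ c_x\|v\|\,\omega_z,\ \ c_u\|v\|\,\omega_u\big),
$$

the terms of $\xi^\top Q(z)\xi$ that contain $\tau$ add up to $(-1+\frac12+\frac12)\,\tau\|v\|^2=0$. The others give

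$$
-\xi^\top Q(z)\xi=2v^\top F(z,u)+2\|v\|\big(c_x\|z\|+c_u\|u\|\big)+\rho\|v\|^2 . \tag{11}
$$

Along the closed loop, $\dot V=2v^\top(F+r)$. By the Cauchy–Schwarz inequality, (6), and (11),

$$
\dot V\le-\xi^\top Q(z)\xi-\rho\|v\|^2\le-\rho\|v\|^2\le-\frac{\rho}{\|P\|}V\qquad\text{on }\mathbb X, \tag{12}
$$

where the last step uses $V=v^\top Pv$.

The rest is the usual Lyapunov argument. Let $\Omega(c)\subseteq\mathbb X$. If $c=0$, this set consists of the equilibrium, so assume $c>0$. By (12), $\dot V<0$ at every point where $V=c$, so no solution can leave $\Omega(c)$. This set is compact, so solutions starting in it exist for all $t\ge0$. By (12), they satisfy $V(x(t))\le e^{-\rho t/\|P\|}V(x(0))$. Finally, (2) gives $\|x\|^2/\|P\|\le V(x)\le L_\Phi^2\|P^{-1}\|\,\|x\|^2$ on $\mathbb X$, and (8) follows. ∎

## B Proof of Theorem 6

We keep $z,v,u,\xi$ from Appendix A. Now $y=Yv+D_ww$ and $\dot V=2v^\top(F+r+Ww)$. Wherever (6) holds, (11) gives

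$$
\dot V\le-\xi^\top Q\xi-\rho\|v\|^2+2v^\top Ww. \tag{13}
$$

Evaluating (10) at $(\xi,\ w/\lambda,\ R_wy/\lambda)$ and collecting the terms $Yv+D_ww=y$, we obtain

$$
0\le\xi^\top Q\xi-2v^\top Ww-\frac{s(w,y)}{\lambda}-\frac{\eta}{\lambda^2}\|w\|^2 .
$$

Adding this to (13) yields

$$
\dot V+\frac{s(w,y)}{\lambda(z)}\le-\rho\|v\|^2-\frac{\eta}{\lambda(z)^2}\|w\|^2 . \tag{14}
$$

Note also that $Q\succeq0$, since $Q$ is a principal block of $Q_{\mathrm p}$.

*Part (a).* The claim for $w=0$ was proved in Appendix A. By compactness of $\mathbb X$ and (13), there is $K>0$ such that

$$
\dot V\le-\frac{\rho}{\|P\|}V+K\|w\|,\qquad |s(w,y)|\le K\big(\|v\|^2+\|w\|^2\big)\qquad\text{on }\mathbb X. \tag{15}
$$

Let $\lambda_0=\lambda(0)$, let $\bar\lambda$ be the maximum of $\lambda$ on $\widehat\Phi(\mathbb X)$, and put $\eta_0=\eta/(2\bar\lambda^2)$. Since $\|z\|^2\le\|P\|V$, we can choose $c'\in(0,c]$ such that

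$$
K\,\big|1/\lambda(z)-1/\lambda_0\big|\le\min\{\rho,\eta_0\}\qquad\text{on }\Omega(c').
$$

Then (14) and (15) give

$$
\dot V+s(w,y)/\lambda_0\le-\eta_0\|w\|^2\qquad\text{on }\Omega(c'). \tag{16}
$$

Choose $\nu>0$ with $K\sqrt\nu<\rho c'/\|P\|$. By (15), $\dot V$ is negative, uniformly in $\|w\|^2\le\nu$, on the level sets $V=c'$ and $V=c$. By continuity, the same holds near them. Hence, $\Omega(c')$ and $\Omega(c)$ are positively invariant. A solution with $x(0)=0$ stays in $\Omega(c')$. Integrating (16) and using $V\ge0$ gives quadratic performance with $\varepsilon=\lambda_0\eta_0$.

*Part (b).* Now (12) and (14) hold on $\mathbb R^n$. Since $\widehat\Phi(x)$ contains $x$, we have $\|x\|^2/\|P\|\le V(x)\le\|P^{-1}\|\,\|\widehat\Phi(x)\|^2$ everywhere, and (12) gives the claim for $w=0$. Let $\lambda$ be constant and $w\in\mathcal L_2$. From (14) and $s\ge-k\|w\|^2$, we get $\dot V\le k\|w\|^2/\lambda$. Thus, solutions are bounded and exist for all $t\geq0$. Integrating (14) from $x(0)=0$ gives quadratic performance with $\varepsilon=\eta/\lambda$. ∎

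## C Proof of Proposition 1

Since $h(0,0)=0$, the bound (5) gives $h_*(0,0)=0$. Thus, $h_*(\cdot,0)$ has no component along the constant observable, and we may write $h_*(\cdot,\bar u_i)=\Theta_i^*\psi_i$ for all $i=0,\dots,m$. Put $\Delta_i=\Theta_i-\Theta_i^*$ and $\Delta=\max_i\|\Delta_i\|$. Both $F$ and $h_*$ are affine in $u$, so

$$
F(\widehat\Phi(x),u)-h_*(x,u)=\Delta_0\widehat\Phi(x)+\sum_{i=1}^mu_i\big(\Delta_i\Phi(x)-\Delta_0\widehat\Phi(x)\big).
$$

On $\mathbb X$, its norm is at most $\Delta\big(\|\widehat\Phi(x)\|+2R\sqrt m\,\|u\|\big)$, where $R=\max_{\mathbb X}\|\Phi\|$. Together with (5), this proves (6) with $\bar c_x=\theta$ and $\bar c_u=2R\sqrt m\,\theta$, for any $\theta>0$ such that $\mathbb P(\Delta\le\theta)\ge1-\delta$. Such a $\theta$ always exists, since $\Delta$ is a finite random variable.

It remains to bound $\theta$ for large $\delta d$. The normal equations of (3) read $\Delta_i\widehat G_i=\widehat H_i$, where

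$$
\widehat G_i=\frac1d\sum_{j=1}^d\psi_i(x_j^i)\psi_i(x_j^i)^\top,\qquad
\widehat H_i=\frac1d\sum_{j=1}^d(h-h_*)(x_j^i,\bar u_i)\,\psi_i(x_j^i)^\top .
$$

These are averages of bounded i.i.d. matrices. By orthogonality, $\mathbb E\widehat H_i=0$. By linear independence of the observables, $G_i=\mathbb E\widehat G_i\succeq\sigma I$ for some $\sigma>0$. Hence,

$$
Z=\sum_{i=0}^m\big(\|\widehat G_i-G_i\|_{\mathrm F}^2+\|\widehat H_i\|_{\mathrm F}^2\big)
$$

satisfies $\mathbb EZ\le K_0^2/d$, with $K_0>0$ independent of $d$. By Markov's inequality, $\sqrt Z\le K_0/\sqrt{\delta d}$ with probability at least $1-\delta$. If $\delta d\ge4K_0^2/\sigma^2$, then $\widehat G_i\succeq\frac\sigma2I$ on this event. Consequently, $\Delta\le2K_0/(\sigma\sqrt{\delta d})$, and we may take this value for $\theta$. ∎
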